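# Attainable sharp minimax constants for current status censoring with real-time monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under current status censoring, the sharp minimax risk for the distribution function and the density depends on the monitoring times through a coefficient of difficulty. We determine how far this coefficient can be lowered when monitoring times depend on earlier results but must move forward in time. Lifetimes lie in [0,1], the classes are Sobolev ellipsoids of integer order at least two and unknown radius, and a coefficient is a positive sup-norm continuous functional of the distribution function. A coefficient is attainable if and only if it is at least the cost of a deterministic nonanticipating plan. Consequently, the bound for a fixed continuous positive monitoring density can be improved for some distributions, at no loss for the others, if and only if that density is not nonincreasing. No constant multiple of the coefficient of the oracle design is attainable, and the smallest attainable additive excess over it is 1/(4e²).

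**Keywords and phrases:** Adaptation, admissibility, coefficient of difficulty, sequential design, serial sacrifice, sharp minimax.

## 1. Introduction

Under current status censoring (CSC), a lifetime $X$ with cumulative distribution function (cdf) $F$ on $[0,1]$ is never observed. Each subject is examined once, at a monitoring time $Z$, and the status $\Delta=I(X\le Z)$ is recorded. Suppose that $n$ monitoring times are drawn independently from a density $f$. The sharp minimax theory of Efromovich [6,7] expresses the mean integrated squared error (MISE), for both the cdf and the density, through the coefficient of difficulty

$$d(F,f):=\int_0^1\frac{\sigma_F^2(x)}{f(x)}\,dx,\qquad \sigma_F:=[F(1-F)]^{1/2}.\tag{1.1}$$

In [7] the bound is attained by an estimator that knows neither the order nor the radius of the Sobolev class.

An experimenter who controls the monitoring times may hope to do better. The minimum of (1.1) over $f$ is the oracle coefficient

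$$A^2(F),\qquad A(F):=\int_0^1\sigma_F(x)\,dx.\tag{1.2}$$

It requires $f\propto\sigma_F$, so $F$ has to be learned during the study. When all subjects start together, as in a serial sacrifice experiment or a shelf-life test, a monitoring time that has passed cannot be revisited. We call this *real-time monitoring*, and we ask how far it can improve the bound of [7].

We consider Sobolev classes of integer order $\alpha\ge2$, procedures that do not know the radius, and positive coefficients $D(F)$ that are continuous in the sup-norm. In this setting there are three results.

* The coefficient (1.1) can be replaced by $D(F)$ if and only if $D(F)\ge d(F,h_F)$ for a deterministic rule $F\mapsto h_F$ that uses only the past of $F$. The criterion is the same for the cdf and the density, and for all $\alpha\ge2$.
* For a continuous positive $f$, no real-time procedure replaces $d(F,f)$ by $c\,d(F,f)$ with $c<1$. A gain for some $F$ with no loss for the others is possible if and only if $f$ is not nonincreasing.
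* Among coefficients of the form $\Phi(A(F))$, the attainable ones are described by one explicit integral inequality.

Let us review the related literature. The bounds of [6,7] concern independent identically distributed monitoring times, and their constant goes back to Pinsker [14]. Jewell, van der Laan and Shiboski [12] studied optimal monitoring distributions for smooth functionals of $F$. For heteroscedastic regression, Efromovich [5] showed that a sequential design can match the oracle design, but there the design points may be visited in any order. Time-ordered designs were studied by Bergman and Turnbull [2], Louis [13], and Hu and Wei [11]. These papers construct asymptotically efficient rules in parametric models, where early observations carry information about the whole curve. We know of no earlier description of the attainable sharp constants for curve estimation under the ordering constraint.

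Several tools are borrowed. Priors localized on subintervals appear in [10], and the van Trees inequality is used for Pinsker-type bounds in [1]. Blockwise shrinkage and its use for derivatives come from [3,4]. Centering the status by a pilot cdf is from [7]. Sharp adaptation by aggregation on a small second sample is in [15]. An adversary who may end the game at any moment is familiar from online trading [8].

Section 2 gives the lower bound and Section 3 a matching procedure. Section 4 compares real-time monitoring with fixed and oracle designs, and Section 5 gives examples. Proofs are in Section 6 and open problems in Section 7.

We write $\|\cdot\|$ for the $L_2[0,1]$ or Euclidean norm. The cosine basis is $\varphi_0=1$, $\varphi_j(x)=2^{1/2}\cos(\pi jx)$. In ratios such as (1.1), $0/0=0$ and $c/0=\infty$ for $c>0$. The set of continuous cdfs with $F(0)=0$ and $F(1)=1$ is denoted by $\mathcal C$ and carries the sup-norm. The set of all nondecreasing functions $[0,1]\to[0,1]$ is denoted by $\mathcal M$.

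## 2. Lower Bound

**Assumption 1.** *The lifetimes $X_1,\dots,X_n$ are independent with cdf $F\in\mathcal C$. A random element $U$ is independent of them, and its law does not depend on $F$. The monitoring time $Z_l$ is a measurable function of $(U,\Delta_1,\dots,\Delta_{l-1})$, where $\Delta_l=I(X_l\le Z_l)$, and always*

$$0\le Z_1\le\dots\le Z_n\le1.\tag{2.1}$$

A *real-time procedure* is such a monitoring rule together with an estimator based on $(U,\Delta_1,\dots,\Delta_n)$. Sampling from a fixed density is a special case, because the times can be drawn in advance and sorted.

Let $\theta_j=\int_0^1F\varphi_j$. As in [7], set

$$|F|_\alpha^2:=\sum_{j\ge1}(\pi j)^{2\alpha}\theta_j^2,\qquad \mathcal F(\alpha,Q):=\{F\in\mathcal C:|F|_\alpha^2\le Q\}.$$

Throughout, $\alpha\ge2$ is an integer. The estimand is $F^{(\beta)}$, with $\beta=0$ for the cdf and $\beta=1$ for the density. Put

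$$p:=\frac{2\beta+1}{2\alpha+1},\quad r:=1-p,\quad c_0:=\frac{\alpha-\beta}{\pi(\alpha+\beta+1)},\quad P:=\frac{(2\alpha+1)^pc_0^{\,r}}{2\beta+1}.$$

Pinsker's risk for a coefficient of difficulty $d$ is $R_n(Q,d):=PQ^p(d/n)^r$.

**Definition 2.1.** A *coefficient* is a continuous functional $D:\mathcal C\to(0,\infty)$. It is *$(\alpha,\beta)$-attainable* if there is a sequence of real-time procedures with estimators $\Psi_n$, not depending on $Q$, such that

$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F(\alpha,Q)}\frac{\mathbb E_F\|\Psi_n-F^{(\beta)}\|^2}{R_n(Q,D(F))}\le1\tag{2.2}$$

for every $Q$ for which the class is nonempty.

In Pinsker's normalization, the upper bounds of [7] have the form (2.2) with $D(F)=d(F,f)$.

**Definition 2.2.** A *plan* on $\mathcal G\subset\mathcal M$ is a family $(h_F)_{F\in\mathcal G}$ of nonnegative measurable functions with $\int_0^1h_F\le1$, such that for all $F,G\in\mathcal G$ and all $t$,

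$$F=G\text{ on }[0,t)\quad\Longrightarrow\quad h_F=h_G\text{ a.e. on }[0,t).\tag{2.3}$$

A plan describes an experimenter who watches $F$ unfold without noise and spends a unit budget of subjects.

**Theorem 2.1 (Lower Bound).** *Let a coefficient $D$ be $(\alpha,\beta)$-attainable for one integer $\alpha\ge2$ and one $\beta\in\{0,1\}$. Then there is a plan on $\mathcal C$ such that*

$$d(F,h_F)\le D(F)\quad\text{for all }F\in\mathcal C.\tag{2.4}$$

The theorem does not follow from local lower bounds at separate pivots. The least favorable prior at a pivot spreads the energy $Q$ over the whole interval. Its strength at early times therefore depends on the future of the pivot, and a sequential rule could exploit this. The proof instead uses a tree of priors that coincide for as long as their pivots do. Different branches then carry different total energies, and this is where the unknown radius enters.

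## 3. CDF and Density Estimator

We need a smoothing operator that looks only backward. Let $\rho$ be a $C^\infty$ density supported in $[1,2]$. For $0<\nu<1/4$, let $\zeta_\nu$ be a nondecreasing $C^\infty$ function equal to 0 on $[0,1-2\nu]$ and to 1 on $[1-\nu,1]$. Extend $F\in\mathcal M$ by zero to negative arguments, and set

$$S_\nu F(x):=(1-\nu)\Big[\zeta_\nu(x)+(1-\zeta_\nu(x))\int F(x-\nu z)\rho(z)\,dz\Big]+\nu\,\frac{1-\cos\pi x}{2}.\tag{3.1}$$

Fix a plan on $\mathcal C$, let $n$ be large, and put $s:=\lceil\ln n\rceil$.

*Pilot.* At each time $k/s$, $k=1,\dots,s-1$, examine $\lfloor n/s^2\rfloor$ subjects. Let $y_k$ be the largest of the first $k$ observed proportions of positive statuses, and let $y_0=0$. Put $Y(x):=y_k$ on $[k/s,(k+1)/s)$ and $Y(1):=y_{s-1}$. Define

$$G:=S_{1/s}Y,\qquad \hat h:=(1-s^{-1/2})h_G+s^{-1/2},\qquad H(t):=\int_0^t\hat h.\tag{3.2}$$

The function $G$ has finitely many possible realizations, so the plan need not be measurable in $F$.

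*Monitoring.* Split the other subjects in advance into group 2, of size $n_2:=\lfloor n/s\rfloor$, and group 1, of the remaining size $n_1=n(1-o(1))$. Give each of them an independent uniform label $U_l$. If $U_l\le H(1)$, examine the subject at $Z_l:=H^{-1}(U_l)$. Otherwise examine it at time 1 and ignore the result.

By (2.3) and (3.1), the restriction of $H$ to $[0,(k+1)/s]$ is known at time $k/s$. Hence the rule satisfies Assumption 1 once the subjects are renumbered in order of examination.

*Estimation.* For $a=1,2$ set

$$\hat\theta_j^{(a)}:=\int_0^1G\varphi_j+\frac1{n_a}\sum_{l\in\text{group }a}I(U_l\le H(1))\,\frac{(\Delta_l-G(Z_l))\varphi_j(Z_l)}{\hat h(Z_l)}.$$

Define blocks $B_k:=\{j:j_k\le j<j_{k+1}\}$, where $j_0=0$ and $j_{k+1}=j_k+1+\lfloor j_k/s\rfloor$. Write $\theta_{[k]}$ for the vector $(\theta_j)_{j\in B_k}$. For blocks with $j_k\le n^{1/3}$ put

$$u_k:=\frac{\hat\theta^{(1)}_{[k]}}{\|\hat\theta^{(1)}_{[k]}\|},\qquad z_k:=\langle\hat\theta^{(2)}_{[k]},u_k\rangle,\qquad \tilde\theta_{[k]}:=z_kI(|z_k|>\lambda)\,u_k,\qquad \lambda:=s^2n^{-1/2},$$

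with $u_k=0$ if the denominator vanishes. For the other blocks put $\tilde\theta_{[k]}:=0$. The cdf estimator is $\tilde F:=\sum_j\tilde\theta_j\varphi_j$, and the density estimator is $\tilde F'$.

**Theorem 3.1 (Upper Bound).** *Let a coefficient $D$ and a plan on $\mathcal C$ satisfy (2.4). Then the above procedure, with $\Psi_n=\tilde F^{(\beta)}$, satisfies (2.2) for all integers $\alpha\ge2$, all $Q$, and both $\beta=0$ and $\beta=1$.*

**Corollary 3.1.** *A coefficient is $(\alpha,\beta)$-attainable if and only if (2.4) holds for some plan. If it is attainable for one pair $(\alpha,\beta)$, then a single procedure attains it for all pairs.*

From now on we simply say *attainable*. Note that $h_F(x)$ need not be continuous in $x$ or in $F$.

**Remark 3.1.** In Theorem 3.1, property (2.3) serves only to verify (2.1). If (2.1) is dropped, the whole pilot can be run first, and $h_G=\sigma_G/A(G)$ gives (2.2) with $D=A^2$. This is the CSC analog of [5]. The limitations found below are therefore caused by the ordering of the monitoring times.

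## 4. Fixed and Oracle Designs

Let $f$ be a continuous positive density on $[0,1]$. The constant plan shows that $d(\cdot,f)$ is attainable. For $t\in(0,1)$, let $W_c$ be the greatest convex minorant on $[t,1]$ of $W(x):=\int_t^x1/f$, and put

$$\kappa_t:=\int_t^1\frac{dx}{W_c'(x)}\Big/\int_t^1f(x)\,dx.$$

**Theorem 4.1 (Improvement of a Fixed Design).** *Let $f$ be a continuous positive density on $[0,1]$.*

*(a) The coefficient $c\,d(\cdot,f)$ is not attainable for any $c\in(0,1)$.*

*(b) If $f$ is nonincreasing, $D$ is attainable and $D\le d(\cdot,f)$ on $\mathcal C$, then $D=d(\cdot,f)$.*

*(c) If $f$ is not nonincreasing, choose $t\in(0,1)$ such that $f$ is not nonincreasing on $[t,1]$. Then $\kappa_t<1$. For every continuous $q:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$, the following coefficient is attainable:*

$$D(F)=d(F,f)-(1-\kappa_t)\,q(F(t))\int_t^1\frac{\sigma_F^2}{f}.\tag{4.1}$$

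The gain in (4.1) is strict whenever $q(F(t))>0$ and $F(t)<1$. It comes from a feature specific to CSC. Once the median has passed, the variance of the status can only decrease, so subjects reserved for late times can safely be examined earlier.

Next we compare real-time monitoring with the oracle (1.2). Note that $0<A(F)<1/2$ on $\mathcal C$.

**Theorem 4.2 (Distance to the Oracle).** *Let $\Phi$ be continuous on $[0,1/2]$ and positive on $(0,1/2]$. Let $\Phi_c$ be the greatest convex function with $\Phi_c\le\Phi$ and $\Phi_c(0)=0$, and let $\Phi_c'$ be its right derivative. Then $\Phi(A(\cdot))$ is attainable if and only if*

$$\int_0^{1/2}\frac{da}{\Phi_c'(a)}\le1.\tag{4.2}$$

*In that case it is attained with the plan*

$$h_F(x)=\frac{\sigma_F(x)}{\Phi_c'(A_F(x))},\qquad A_F(x):=\int_0^x\sigma_F.\tag{4.3}$$

## 5. Examples

**Example 5.1 (Uniform and increasing densities).** In the two data examples of [7], the estimated monitoring densities are uniform and increasing. These shapes fall on opposite sides of Theorem 4.1. The bound for the uniform density cannot be improved at any $F$ without a loss elsewhere.

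For an increasing density, $W_c$ is linear. The plan behind (4.1) then spreads the remaining subjects uniformly if $F(t)\ge1/2$, and

$$\kappa_t=\frac{(1-t)^2}{\int_t^1f\,\int_t^11/f}.$$

For $f(x)\propto e^{cx}$ this equals $(z/\sinh z)^2$ with $z=c(1-t)/2$, which tends to zero as $c$ grows.

**Example 5.2 (Additive excess).** Let $\Phi(a)=a^2+c$ with $0<c\le1/4$. Then $\Phi_c'(a)=2\max(a,\sqrt c)$, and the integral in (4.2) equals $\frac12+\frac12\ln\frac1{2\sqrt c}$. Hence, for $c>0$,

$$A^2+c\ \text{ is attainable if and only if }\ c\ge\frac1{4e^2}.$$

The plan (4.3) for the smallest $c$ is $h_F(x)=\sigma_F(x)/\max\{e^{-1},2A_F(x)\}$.

For comparison, the smallest value of $\sup_F[d(F,f)-A^2(F)]$ over fixed densities is $1/16$. The uniform density gives $d-A^2\le A/2-A^2\le1/16$. For any $f$, one of $[0,1/2]$ and $[1/2,1]$ has mass at most $1/2$. Let $F$ equal $1/2$ on that interval, 0 before it and 1 after it. Then $d\ge1/8$ and $A^2=1/16$, and Fatou's lemma carries the bound over to continuous approximations of $F$.

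**Example 5.3 (Multiplicative excess).** For $\Phi(a)=Ca^2$ the integral in (4.2) diverges, so no multiple of the oracle coefficient is attainable. For $\Phi(a)=C\max(a,a_0)^2$ with $0<a_0\le1/2$, the derivative $\Phi_c'(a)$ equals $Ca_0$ for $a<a_0$ and $2Ca$ afterward. This coefficient is attainable if and only if $C\ge1+\frac12\ln\frac1{2a_0}$.

## 6. Proofs

Below, $C$ denotes generic finite constants. Put $\gamma:=\alpha-\beta$ and $w(z):=(1-z^\gamma)_+$. Direct integration gives

$$\int_0^1z^{\alpha+\beta}w=\frac{\pi c_0}{2\alpha+1},\qquad\int_0^1z^{2\beta}w=\frac{\pi c_0}{2\beta+1},\qquad\int_0^1z^{2\beta}w^2=\frac{r\pi c_0}{2\beta+1}.\tag{6.1}$$

For $\Lambda>0$, the cutoff $\Omega:=[(2\alpha+1)\Lambda n/c_0]^{1/(2\alpha+1)}$ satisfies

$$\frac{c_0\Omega^{2\beta+1}}{(2\beta+1)n}=P\Lambda^pn^{-r},\qquad\Lambda\Omega^{-2\gamma}=pP\Lambda^pn^{-r}.\tag{6.2}$$

We use the van Trees inequality [9] in the following form. Let a real parameter $\vartheta$ of a regular model with Fisher information $\mathcal I(\vartheta)$ have a compactly supported $C^1$ prior density with Fisher information $\mathcal I_0$. If $\kappa(\vartheta)$ is affine with slope $\kappa'$, then every estimator $\hat\kappa$ satisfies

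$$\mathbb E(\hat\kappa-\kappa(\vartheta))^2\ge\frac{(\kappa')^2}{\mathbb E\,\mathcal I(\vartheta)+\mathcal I_0}.\tag{6.3}$$

**Proof of Theorem 2.1.** The proof consists of four lemmas.

**Lemma 6.1.** *Let $F,G\in\mathcal M$.*

*(i) The function $S_\nu F$ belongs to $\mathcal C$, is $C^\infty$, has a positive derivative on $(0,1)$, and has $|S_\nu F|_\alpha<\infty$.*

*(ii) If $F=G$ on $[0,t)$, then $S_\nu F=S_\nu G$ on $[0,t]$. In all cases $\|S_\nu F-S_\nu G\|_\infty\le\|F-G\|_\infty$.*

*(iii) As $\nu\to0$, $S_\nu F\to F$ almost everywhere, and uniformly if $F\in\mathcal C$. If $F\in\mathcal C$ is $L$-Lipschitz, then $\|S_\nu F-F\|_\infty\le(6L+1)\nu$.*

**Proof of Lemma 6.1.** Let $T$ denote the integral in (3.1). The bracket equals $1-(1-\zeta_\nu)(1-T)$. It is smooth, nondecreasing, equal to 0 near 0 and equal to 1 near 1. Its even periodic extension is therefore smooth, and (i) follows. Assertion (ii) and the almost everywhere convergence are immediate from (3.1). If $F\in\mathcal C$ has modulus of continuity $\varpi$, then $|T-F|\le\varpi(2\nu)$ and $\zeta_\nu(1-T)\le\varpi(4\nu)$. This gives the rest of (iii). ∎

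Let $G_1,\dots,G_N$ be cdfs with the properties in Lemma 6.1(i). A *tree* for them consists of points $0<t_0<\dots<t_m<1$ and successively finer partitions $\Pi_1,\dots,\Pi_m$ of $\{1,\dots,N\}$ (equal partitions are allowed). We require that $G_i=G_{i'}$ on $[0,t_k]$ whenever $i$ and $i'$ lie in the same class of $\Pi_k$.

An *edge* $e$ is an interval $I_e=(t_{k-1},t_k)$ together with a class of $\Pi_k$. We write $e\in i$ if this class contains $i$. For $e\in i$ let $\ell_e:=|I_e|$ and $a_e:=\ell_e\inf_{I_e}\sigma_{G_i}>0$. Define

$$\mathcal B:=\Big\{b=(b_e)\ge0:\ \sum_{e\in i}b_e\le1\text{ for all }i\Big\},\qquad d_i(b):=\sum_{e\in i}\frac{a_e^2}{b_e}.$$

The set $\mathcal B$ is convex and compact.

**Lemma 6.2.** *Let $D$ be $(\alpha,\beta)$-attainable, and let $b^*\in\mathcal B$ have positive coordinates. Then there is $b\in\mathcal B$ such that, for all $i$,*

$$d_i(b^*)+r\,\nabla d_i(b^*)\cdot(b-b^*)\le d_i(b^*)^p\,D(G_i)^r.\tag{6.4}$$

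**Proof of Lemma 6.2.** Fix $\Lambda>0$ and $0<\varepsilon<1/4$, and let $\Omega$ be the cutoff in (6.2). Put $\delta_e:=a_e^2/b_e^*$ and $v_e:=\delta_e/(n\ell_e)$.

*Step 1: the priors.* For each edge $e$, take the frequencies $\omega\in(2\pi/\ell_e)\mathbb Z$ with $\varepsilon\le\omega/\Omega\le1-\varepsilon$. Each frequency gives two functions $\psi$ on $I_e$, namely $(2/\ell_e)^{1/2}\cos\omega x$ and $(2/\ell_e)^{1/2}\sin\omega x$. These functions are orthonormal on $I_e$, and there are $\ell_e/\pi$ of them per unit of frequency.

Choose a compactly supported $C^1$ density with second moment at most 1 and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do. Draw independent $\eta_{e\psi}$ from it, and set

$$\vartheta_{e\psi}:=\tau_{e\psi}\eta_{e\psi},\qquad \tau_{e\psi}^2:=v_e\,\frac{w(\omega/\Omega)}{1-w(\omega/\Omega)}.$$

Let $\chi_e$ be a $C^\infty$ function with compact support in $I_e$, with $0\le\chi_e\le1$ and $\int_{I_e}(1-\chi_e)\le\varepsilon\ell_e/2$. Define

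$$g_e:=\chi_e\sum_\psi\vartheta_{e\psi}\psi,\qquad F_{i,\vartheta}:=G_i+\sum_{e\in i}g_e.$$

There are $O(\Omega)$ coefficients, each of size $O(n^{-1/2})$. Since $\alpha\ge2$,

$$\|g_e\|_\infty+\|g_e'\|_\infty=O(\Omega^2n^{-1/2})=o(1).$$

Thus $F_{i,\vartheta}\in\mathcal C$ for large $n$, and $F_{i,\vartheta}\to G_i$ in the sup-norm, uniformly in $\vartheta$.

*Step 2: an upper bound for the Bayes risks.* A smooth $g$ with compact support in $(0,1)$ has $|g|_\alpha=\|g^{(\alpha)}\|$. All frequencies are at least $\varepsilon\Omega$, so the Leibniz rule gives

$$\Big|\sum_{e\in i}g_e\Big|_\alpha^2\le(1+O(\Omega^{-1}))\sum_{e\in i}\sum_\psi\omega^{2\alpha}\vartheta_{e\psi}^2.$$

By the first integral in (6.1), the double sum has mean at most $(1+o(1))\Lambda d_i(b^*)$. It consists of $O(\Omega)$ independent terms of size $O(\Omega^{-1})$. By Hoeffding's inequality, outside an event whose prior probability is exponentially small in $\Omega$,

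$$F_{i,\vartheta}\in\mathcal F(\alpha,Q_i),\qquad Q_i:=\big[(\Lambda d_i(b^*))^{1/2}+1+|G_i|_\alpha\big]^2.$$

Take a procedure satisfying (2.2). Project $\Psi_n$ onto a fixed $L_2$ ball that contains all $F_{i,\vartheta}^{(\beta)}$. This makes the loss bounded and does not increase it at any $F_{i,\vartheta}$. Let $\mathcal R_i$ be the Bayes risk of the projected estimator under the $i$th prior. By (2.2) and the continuity of $D$,

$$\mathcal R_i\le(1+o(1))\,PQ_i^p\,D(G_i)^rn^{-r}.\tag{6.5}$$

*Step 3: the expected design.* For $e\in i$ put

$$b_e^{(n)}:=n^{-1}\,\mathbb E\,\#\{l:Z_l\in I_e\},$$

where the expectation is over $\vartheta$ and over data generated by $F_{i,\vartheta}$. This number does not depend on the choice of $i$.

To see this, let $e\in i$, $e\in i'$ and $I_e=(t_{k-1},t_k)$. Then $F_{i,\vartheta}=F_{i',\vartheta}$ on $[0,t_k]$. Generate the statuses as $I(V_l\le F(Z_l))$, with the same $U$ and the same independent uniform $V_l$ under both cdfs. By induction the two runs coincide until the first monitoring time that exceeds $t_k$. By (2.1), neither run returns to $I_e$ afterward.

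It follows that $b^{(n)}\in\mathcal B$. Put $x_e:=b_e^{(n)}/b_e^*$, and note that $x_e\le1/b_e^*$.

*Step 4: a lower bound for the Bayes risks.* Fix $i$ and $e\in i$, and write $F=F_{i,\vartheta}$. Given $U$, the likelihood is $\prod_lF(Z_l)^{\Delta_l}(1-F(Z_l))^{1-\Delta_l}$. It is a polynomial in $\vartheta$, and the factors that depend on $\vartheta$ are bounded away from zero. The score is a sum of martingale differences. Hence the Fisher information for $\vartheta_{e\psi}$ is

$$\mathbb E_F\sum_l\frac{\chi_e^2(Z_l)\psi^2(Z_l)}{\sigma_F^2(Z_l)}.$$

The squares of the two functions with a given frequency add up to $2/\ell_e$. After averaging over the prior, their two informations therefore add up to at most

$$(1+o(1))\,\frac{2}{\ell_e}\,nb_e^{(n)}\,\frac{\ell_e^2}{a_e^2}=(1+o(1))\,\frac{2x_e}{v_e}.$$

The functions $\bar\psi:=\omega^{-\beta}\psi^{(\beta)}$ are also orthonormal on $I_e$. The functional $\int_{I_e}F^{(\beta)}\bar\psi$ is affine in $\vartheta_{e\psi}$, with slope

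$$\int_{I_e}(\chi_e\psi)^{(\beta)}\bar\psi=\omega^\beta\int_{I_e}\chi_e\bar\psi^2+\beta\int_{I_e}\chi_e'\psi\bar\psi\ \ge\ \omega^\beta(1-\varepsilon-o(1)).$$

Bessel's inequality bounds the loss from below by the sum of the squared errors of these functionals. Apply (6.3) to each of them, conditionally on the other coordinates of $\vartheta$. Then apply Jensen's inequality, first over those coordinates and then over each pair of functions. This yields

$$\mathcal R_i\ge(1-o(1))\frac{(1-\varepsilon)^2}{1+\varepsilon}\sum_{e\in i}\sum_\psi\frac{\omega^{2\beta}}{x_e/v_e+\tau_{e\psi}^{-2}}.$$

With $w=w(\omega/\Omega)\in(0,1)$,

$$\frac1{x_e/v_e+\tau_{e\psi}^{-2}}=\frac{v_ew}{1+w(x_e-1)}\ge v_e[w-w^2(x_e-1)].$$

Replace the Riemann sums by integrals, and use (6.1) and (6.2). We obtain

$$\mathcal R_i\ge P\Lambda^pn^{-r}\Big\{\sum_{e\in i}\delta_e[1-r(x_e-1)]-C\varepsilon-o(1)\Big\},\tag{6.6}$$

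where $C$ does not depend on $n$, $\varepsilon$ or $\Lambda$.

The sum in (6.6) is the left side of (6.4) at $b=b^{(n)}$. Combine (6.5) and (6.6), and take limit points in $\mathcal B$ as $n\to\infty$, then as $\varepsilon\to0$, and then as $\Lambda\to\infty$. Since $Q_i/\Lambda\to d_i(b^*)$, this proves (6.4). ∎

**Lemma 6.3.** *If $D$ is $(\alpha,\beta)$-attainable, then for every tree there is $b\in\mathcal B$ with $d_i(b)\le D(G_i)$ for all $i$.*

**Proof of Lemma 6.3.** The function $\max_id_i(b)/D(G_i)$ is lower semicontinuous, so it attains its minimum $c$ at some $b^*\in\mathcal B$. The minimum is finite, so $b^*$ has positive coordinates.

Suppose that $c>1$, and take $b$ from Lemma 6.2. If $i$ attains the maximum at $b^*$, the right side of (6.4) equals $c^{-r}d_i(b^*)<d_i(b^*)$. Hence $\nabla d_i(b^*)\cdot(b-b^*)<0$ for every such $i$. A small step from $b^*$ toward $b$ lowers the maximum, which is a contradiction. ∎

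**Lemma 6.4.** *If $D$ is $(\alpha,\beta)$-attainable, then there is a plan on $\mathcal M$ with*

$$d(F,h_F)\le D^*(F):=\limsup_{\nu\to0}D(S_\nu F)\quad\text{for all }F\in\mathcal M.\tag{6.7}$$

**Proof of Lemma 6.4.** First consider a finite family $F_1,\dots,F_N\in\mathcal M$. Choose a grid $0=t_0<\dots<t_m=1$ that contains every splitting time $\sup\{t:F_i=F_{i'}\text{ on }[0,t)\}$. Let $\Pi_k$ be the partition defined by equality on $[0,t_k)$. Define edges and $\mathcal B$ as before, and put $A_e:=\int_{I_e}\sigma_{F_i}$ for $e\in i$.

Cut every interval of the grid into $M$ equal parts, each inheriting the partition of that interval. Delete the two parts adjacent to 0 and 1. By Lemma 6.1, this gives a tree for $G_i=S_\nu F_i$. Apply Lemma 6.3 to it, and add the budgets of the parts of each original edge. By the Cauchy–Schwarz inequality, the resulting vector $b\in\mathcal B$ satisfies

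$$\sum_{e\in i}\frac{A_{e,M,\nu}^2}{b_e}\le D(S_\nu F_i),$$

where $A_{e,M,\nu}$ is a lower Riemann sum for $\int_{I_e}\sigma_{G_i}$.

Let $M\to\infty$ and then $\nu\to0$, so that $A_{e,M,\nu}\to A_e$. The set $\mathcal B$ is compact and $(a,b)\mapsto a^2/b$ is lower semicontinuous. Hence some $b\in\mathcal B$ satisfies $\sum_{e\in i}A_e^2/b_e\le D^*(F_i)$ for all $i$. For $e\in i$ set $h_{F_i}:=b_e\sigma_{F_i}/A_e$ on $I_e$. This is a plan on the finite family, and $d(F_i,h_{F_i})=\sum_{e\in i}A_e^2/b_e$.

To pass to all of $\mathcal M$, write $h_F=\xi_F^2$, with $\xi_F$ in the weakly compact set $\mathcal K:=\{\xi\ge0:\|\xi\|\le1\}$. The map $\xi\mapsto d(F,\xi^2)$ is convex, and by Fatou's lemma it is lower semicontinuous in norm. It is therefore weakly lower semicontinuous. Thus each instance of (2.3) or (6.7) defines a closed subset of the compact product $\mathcal K^{\mathcal M}$. Finitely many instances involve finitely many functions, so they have a common solution by the first part of the proof. By compactness, all instances have a common solution. ∎

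By Lemma 6.1(iii), $D^*=D$ on $\mathcal C$. This proves Theorem 2.1. ∎

**Proof of Theorem 3.1.** All bounds below are uniform over $F\in\mathcal F(\alpha,Q)$. This class is closed in $\mathcal C$, and its members are uniformly Lipschitz because $\sum_jj|\theta_j|\le CQ^{1/2}$. It is therefore compact, and $D$ is bounded away from zero and infinity on it.

*Step 1: the realized design.* Given the pilot, the other observations are independent and identically distributed, and the retained monitoring times have subdensity $\hat h$. Hence $\hat\theta_j^{(a)}$ is conditionally unbiased for $\theta_j$. For any finite nonrandom vector $(c_j)$,

$$\operatorname{Var}\Big(\sum_jc_j\hat\theta_j^{(a)}\,\Big|\,\text{pilot}\Big)\le\frac1{n_a}\int_0^1v\Big(\sum_jc_j\varphi_j\Big)^2,\qquad v:=\frac{F-2FG+G^2}{\hat h}\le s.\tag{6.8}$$

By Hoeffding's inequality, with probability $1-o(1/s)$ every pilot proportion is within $1/s$ of its mean. On this event $\|Y-F\|_\infty\le C/s$, and Lemma 6.1 gives $\|G-F\|_\infty\le C/s$. The numerator of $v$ equals $\sigma_G^2+(F-G)(1-2G)$, so (2.4) and (3.2) give

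$$\int_0^1v\le\frac{D(G)}{1-s^{-1/2}}+Cs^{-1/2}=D(F)+o(1).$$

The last step is uniform because $D$ is continuous and the class is compact. Thus $\bar v:=\mathbb Ev$ satisfies

$$0\le\bar v\le s,\qquad\int_0^1\bar v\le(1+o(1))D(F).\tag{6.9}$$

*Step 2: one block.* Let $j_k\le n^{1/3}$ and $\mu_k:=\langle\theta_{[k]},u_k\rangle$. Then

$$\|\tilde\theta_{[k]}-\theta_{[k]}\|^2=\|\theta_{[k]}-\mu_ku_k\|^2+\big(z_kI(|z_k|>\lambda)-\mu_k\big)^2.\tag{6.10}$$

The vector $\mu_ku_k$ is the orthogonal projection of $\theta_{[k]}$ onto the span of $\hat\theta^{(1)}_{[k]}$. So the first term is at most $\|\theta_{[k]}-w_k\hat\theta^{(1)}_{[k]}\|^2$ for any number $w_k$.

For the second term, condition on the pilot and on group 1. Then $z_k-\mu_k$ is an average of $n_2$ independent centered variables. Their variances are at most $s$ by (6.8), and they are bounded by $Csn^{1/6}$. Bernstein's inequality gives

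$$\mathbb P(|z_k-\mu_k|>\lambda/2)\le2e^{-s^2/C}.$$

On this event the second term is at most $Cs^2n^{1/3}$. Off it, the cases $|z_k|\le\lambda$ and $|z_k|>\lambda$ both give the bound $\min(\mu_k^2,9\lambda^2/4)$. Therefore, for nonrandom $w_k$,

$$\mathbb E\|\tilde\theta_{[k]}-\theta_{[k]}\|^2\le(1-w_k)^2\|\theta_{[k]}\|^2+\frac{w_k^2}{n_1}\sum_{j\in B_k}\int_0^1\bar v\varphi_j^2+3\min(\|\theta_{[k]}\|^2,\lambda^2)+Cn^{-3}.\tag{6.11}$$

*Step 3: summation.* Let $\Omega$ be the cutoff for $\Lambda=Q/D(F)$. Put $\omega_k:=\pi j_k$ and $w_k:=w(\omega_k/\Omega)$. For $j\in B_k$ we have $\omega_k\le\pi j\le(1+1/s)\omega_k$. Parseval's identity gives, with $0^0=1$,

$$\|\tilde F^{(\beta)}-F^{(\beta)}\|^2\le(1+1/s)^2\sum_k\omega_k^{2\beta}\|\tilde\theta_{[k]}-\theta_{[k]}\|^2.$$

For large $n$, a block with $j_k>n^{1/3}$ has $w_k=0$, so its error equals the first term of (6.11). By (6.2), the first terms of all blocks contribute

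$$\sum_k\omega_k^{2\beta}(1-w_k)^2\|\theta_{[k]}\|^2\le Q\Omega^{-2\gamma}=p\,R_n(Q,D(F)).$$

For the second terms, use $\varphi_j^2=1+2^{-1/2}\varphi_{2j}$ for $j\ge1$. The Cauchy–Schwarz and Bessel inequalities give $\sum_{j\le\Omega}|\int\bar v\varphi_{2j}|\le Cs\Omega^{1/2}$. By (6.9), (6.1) and (6.2), these terms contribute at most

$$\frac1{n_1}\Big[\int_0^1\bar v\ \sum_k|B_k|\omega_k^{2\beta}w_k^2+Cs\Omega^{2\beta+1/2}\Big]\le(r+o(1))\,R_n(Q,D(F)).$$

Here the sum is a Riemann sum in $\omega/\Omega$ with mesh $O(s^{-1}+\Omega^{-1})$.

Finally, there are $O(s^2)$ blocks with $j_k\le n^{1/3}$, and for each of them

$$\omega_k^{2\beta}\min(\|\theta_{[k]}\|^2,\lambda^2)\le Q^{\beta/\alpha}\lambda^{2\gamma/\alpha}.$$

The last two terms of (6.11) thus contribute $O(s^6n^{-\gamma/\alpha})=o(n^{-r})$. Since $p+r=1$, inequality (2.2) follows. ∎

The remaining proofs use a standard property of convex minorants. Let $W$ be absolutely continuous on a compact interval with $W'>0$ a.e., and let $W_c$ be its greatest convex minorant. The two functions agree at the endpoints, and $W_c'=W'$ a.e. on the set where they agree. On each complementary interval, $W_c'$ is the mean of $W'$, and $W'$ is not a.e. constant there. Jensen's inequality gives

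$$\int\frac1{W_c'}\le\int\frac1{W'}.\tag{6.12}$$

The inequality is strict if the right side is finite and $W$ is not convex.

**Proof of Theorem 4.1.** Suppose that $D\le c\,d(\cdot,f)$ is attainable, and take the plan of Lemma 6.4. By dominated convergence,

$$d(F,h_F)\le D^*(F)\le c\,d(F,f),\qquad F\in\mathcal M.\tag{6.13}$$

Apply this to the function that equals $F$ on $[0,x)$ and 1 on $[x,1]$. By (2.3),

$$\int_0^x\frac{\sigma_F^2}{h_F}\le c\int_0^x\frac{\sigma_F^2}{f},\qquad F\in\mathcal M,\ 0\le x\le1.\tag{6.14}$$

*(a)* Let $I_k=[(k-1)/m,k/m)$ for $k=1,\dots,m$, and let $0<\eta<1/4$. Take the nondecreasing step function $F\le1/2$ with $\sigma_F^2=\eta^{m+1-k}$ on $I_k$. Inequality (6.14) at $x=k/m$ gives

$$\int_{I_k}\frac1{h_F}\le c\Big(\int_{I_k}\frac1f+\eta\int_0^1\frac1f\Big).$$

By the Cauchy–Schwarz inequality,

$$1\ge\sum_k\int_{I_k}h_F\ge\frac1c\sum_k\frac{m^{-2}}{\int_{I_k}1/f+\eta\int_0^11/f}.$$

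As $\eta\to0$ and then $m\to\infty$, the last sum tends to $\int_0^1f=1$. Hence $c\ge1$.

*(b)* Now $c=1$. We first show that $h_F=f$ a.e. for every right-continuous step function $F\in\mathcal M$ with values in $(0,1)$. Write $h=h_F$, and argue by induction over the steps. Suppose that $h=f$ a.e. on $[0,u)$ and that $F=y$ on $[u,t)$. Put $\sigma^2:=y(1-y)$ and

$$K(x):=\int_u^x\Big(\frac1f-\frac1h\Big),\qquad E:=\int_u^t(h-f).$$

By (6.14), $K\ge0$ on $[u,t]$. Since $f^2$ is nonincreasing, integration by parts gives $\int_u^tf^2\,dK\ge f^2(t)K(t)$. The identity $h-f=f^2(1/f-1/h)+(h-f)^2/h$ then yields

$$E\ge f^2(t)K(t)+\int_u^t\frac{(h-f)^2}{h}.\tag{6.15}$$

Let $\bar F=F$ on $[0,t)$. For $x\ge t$, let $\bar F(x)$ be the root in $[1/2,1]$ of

$$\bar F(x)(1-\bar F(x))=\sigma^2f^2(x)/f^2(t).$$

Because $f$ is nonincreasing and $\bar F(t)=\max(y,1-y)$, we have $\bar F\in\mathcal M$. The function $\bar h:=h_{\bar F}$ equals $h$ a.e. on $[0,t)$, so the budget constraint gives $\int_t^1(\bar h-f)\le-E$. By (6.13) and the inequality $f^2/\bar h\ge2f-\bar h$,

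$$0\le d(\bar F,f)-d(\bar F,\bar h)=\sigma^2K(t)+\frac{\sigma^2}{f^2(t)}\int_t^1\Big(f-\frac{f^2}{\bar h}\Big)\le\sigma^2\Big[K(t)-\frac{E}{f^2(t)}\Big].$$

Together with (6.15), this forces $h=f$ a.e. on $[u,t)$ and completes the induction.

Now suppose that $D(F_0)<d(F_0,f)$ for some $F_0\in\mathcal C$. By continuity, there is $\eta>0$ such that $D\le d(\cdot,f)-\eta$ on a ball in $\mathcal C$ centered at $F_0$. Choose a step function $F$ as above whose sup-distance from $F_0$ is less than half the radius. By Lemma 6.1, $S_\nu F$ lies in the ball for small $\nu$. Hence

$$d(F,f)=d(F,h_F)\le D^*(F)\le d(F,f)-\eta,$$

which is a contradiction.

*(c)* The function $W$ is not convex on $[t,1]$, so $\kappa_t<1$ by (6.12). Let $\tilde f$ be the density equal to $f$ on $[0,t]$ and to $1/(\kappa_tW_c')$ on $(t,1]$. Define a plan by $h_F:=\tilde f$ if $F(t)\ge1/2$, and $h_F:=f$ otherwise.

If $F(t)\ge1/2$, then $\sigma_F^2$ is nonincreasing on $[t,1]$. The function $W-W_c$ is nonnegative and vanishes at both endpoints. Integration by parts therefore gives

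$$\int_t^1\frac{\sigma_F^2}{\tilde f}=\kappa_t\int_t^1\sigma_F^2W_c'\le\kappa_t\int_t^1\frac{\sigma_F^2}{f}.$$

Thus (2.4) holds for the functional (4.1), which is continuous and positive. Theorem 3.1 completes the proof. ∎

**Proof of Theorem 4.2.** Comparison with small multiples of $(a-a_1)_+$, for $a_1>0$, shows that $\Phi_c$ and $\Phi_c'$ are positive on $(0,1/2)$.

Suppose that (4.2) holds. The rule (4.3) satisfies (2.3). The substitution $a=A_F(x)$ gives

$$\int_0^1h_F=\int_0^{A(F)}\frac{da}{\Phi_c'(a)}\le1,\qquad d(F,h_F)=\Phi_c(A(F))\le\Phi(A(F)).$$

Hence Theorem 3.1 applies.

Conversely, let $D=\Phi(A(\cdot))$ be attainable, and take the plan of Lemma 6.4. For $0<a\le1/2$, let $F_a$ equal $1/2$ on $[0,2a)$ and 1 afterward. Then $D^*(F_a)=\Phi(a)$. With $h:=h_{F_{1/2}}$, properties (2.3) and (6.7) give

$$W(a):=\int_0^{2a}\frac{dx}{4h(x)}\le\Phi(a),\qquad\int_0^{1/2}\frac{da}{W'(a)}=\int_0^1h\le1.$$

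The greatest convex minorant $W_c$ of this $W$ satisfies $W_c\le\Phi_c$. By (6.12) it also satisfies $\int_0^{1/2}1/W_c'\le1$.

Put $g:=\Phi_c'+\varepsilon$ with $\varepsilon>0$. Then $\int_0^a(W_c'-g)\le0$ for all $a$. The function $g^{-2}$ is bounded, nonnegative and nonincreasing, so it is a.e. a positive mixture of indicators of intervals $[0,a]$. Hence $\int_0^{1/2}(W_c'-g)g^{-2}\le0$. By convexity of $z\mapsto1/z$,

$$1\ge\int_0^{1/2}\frac1{W_c'}\ge\int_0^{1/2}\frac1g-\int_0^{1/2}\frac{W_c'-g}{g^2}\ge\int_0^{1/2}\frac1{\Phi_c'+\varepsilon}.$$

Letting $\varepsilon\to0$ proves (4.2). ∎

## 7. Conclusion and further research

For procedures that adapt to the Sobolev radius, and for continuous coefficients, sharp minimax estimation with real-time monitoring reduces exactly to a noiseless budget problem. The reduction shows that the bound of [7] is admissible among real-time procedures precisely when the continuous positive monitoring density is nonincreasing. It also gives the exact distance to the oracle design. These results are asymptotic, and the procedure of Section 3 has not been tuned for small samples.

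Several questions remain open.

1. The lower bound uses (2.2) for all large $Q$. If a single radius is known, the roughness already observed limits the roughness still to come, and the criterion may change.
2. For $\alpha=1$ the perturbations in Lemma 6.2 need not preserve monotonicity, so that case is not covered.
3. If a few subjects may start ahead of the others, the setting lies between Assumption 1 and Remark 3.1. It would be useful to know the attainable coefficients as a function of the head start.
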